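# Post-serving Contexts Linearize Preference Feedback: Dimension-Free Dueling Bandits under Unknown Delays and Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits in which preferences depend, through a nonlinear link, on features revealed only after the arms are served. Existing regret bounds grow linearly in the dimension $d_y$ of these post-serving contexts and assume that they can be predicted uniformly well. For smooth links we remove both the dependence and the assumption.

Our main result is an online converter that turns each comparison into one bit. Over the whole horizon, these bits are statistically indistinguishable from comparisons made with a *linear* link of slope $1/\mathrm{polylog}(T)$. This holds in any dimension, including infinite dimension, for adaptive features, unknown delays and an unknown corruption budget $\mathcal C$. Every algorithm for the linear link therefore transfers as a black box, including algorithms with logarithmic regret.

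When the post-serving mapping is linear, a polynomial-time algorithm has regret $\widetilde O(d_x(\sqrt T+\mathcal C)+\sqrt{d_x\Lambda})$, where $d_x$ is the pre-serving dimension and $\Lambda$ is the total delay. Lower bounds show that the conversion is impossible if the post-serving contexts are hidden, if the entropy exponent of the utility class may exceed two, or if the link may have fewer than two derivatives.

## 1. Introduction

In many interactive systems the learner chooses an arm, but the user judges what the arm produces. A router chooses two language models, and a rater compares their answers. A platform chooses two couriers, and a customer compares the deliveries. Wang et al. (2023a) call the features of such outcomes *post-serving contexts*.

Oh (2026) introduced them into dueling bandits, together with delayed and corrupted feedback. The resulting algorithm, RCDP-UCB, estimates a preference vector $\Theta_*\in\mathbb R^d$, where $d=d_x+d_y$. It also estimates the mapping $\phi_*$ from pre-serving to post-serving contexts. Its regret bound is proportional to $d$ and assumes a uniform convergence rate for the estimate of $\phi_*$. That work leaves open delayed post-serving contexts, and a lower bound reflecting the difficulty of learning $\phi_*$.

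However, the learner needs only one scalar function, the expected utility of an arm. With a linear link, each comparison measures a difference of expected utilities without bias, and post-serving contexts can be ignored. With the Bradley–Terry–Luce (BTL) link this fails, because the expectation does not pass through the link. The natural remedy is to estimate $\Theta_*$, but in high dimension the prediction error then decays only like $T^{-1/4}$.

We show that the nonlinearity can be removed at polylogarithmic cost. Our Post-Serving Link Converter (PSLC) sits between the environment and an arbitrary learning algorithm. It replaces each outcome by a random bit and changes nothing else. It requests no extra comparisons, and no pair of features needs to occur twice.

**Table 1.** Regret with linear utilities and post-serving contexts. The link and the norm bound are treated as constants, $\mu_\tau$ is the mean delay, and $\Delta_k$ is the gap of arm $k$.

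| Setting | Corruption | Delay | Result | Upper bound |
|---|---|---|---|---|
| Linear $\phi_*$ | Yes | Adversarial | Oh (2026) | $\widetilde O((d_x+d_y)(\sqrt T+\mathcal C+\sqrt\Lambda))$ |
| Linear $\phi_*$ | Yes | Stochastic | Oh (2026) | $\widetilde O((d_x+d_y)(\sqrt T+\mathcal C+\mu_\tau))$ |
| Linear $\phi_*$ | Yes | Adversarial | Theorem 5.5 | $\widetilde O(d_x(\sqrt T+\mathcal C)+\sqrt{d_x\Lambda})$ |
| Linear $\phi_*$ | Yes | Stochastic | Theorem 5.5 | $\widetilde O(d_x(\sqrt T+\mathcal C+\mu_\tau))$ |
| $K$ fixed arms | No | No | Corollary 5.3 | $O(\sum_{k:\Delta_k>0}\log^4T/\Delta_k)$ |
| Arbitrary | Yes | Both | Corollary 5.3 | Regret with a linear link of slope $\Omega(\log^{-3/2}T)$ |

Our contributions are the following.

- **A Universal Reduction.** Under PSLC, every event concerning the learner is at most slightly more likely than under a linear link with $O(\mathcal C+\log T)$ corruptions (Theorem 5.2).
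- **Regret Analysis.** For every class of expected utilities, the minimax regret lies between those of two linear-link problems with no post-serving contexts (Corollary 5.3). Post-serving contexts may themselves be delayed and corrupted.
- **Efficient Algorithms.** We give a polynomial-time converter for the BTL link in environments that do not react to outcomes (Theorem 5.4). We also give a polynomial-time algorithm for linear $\phi_*$ under delay and corruption (Theorem 5.5).
- **Sharp Thresholds.** Over utility classes with entropy $\alpha^{-\nu}$ at scale $\alpha$, the worst-case two-armed regret is $\widetilde\Theta(T^{\max\{1/2,\ \nu/(\nu+2)\}})$. The smoothness required of the link is also sharp (Theorem 5.6).

## 2. Related Work

**Linear Contextual Dueling Bandits and Reductions.** Saha (2021) and Bengs et al. (2022) study features that are visible before the choice. Ailon et al. (2014) reduce dueling bandits with random utilities to cardinal bandits, and their main results assume the linear link. PSLC supplies that assumption.

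The closest earlier reduction is the preference-to-reward interface of Wang et al. (2023b). It repeats comparisons of the same pair and requires a base algorithm that tolerates reward errors. Its query count does not grow with the number of episodes, but is quadratic in the eluder dimension, which here is of order $d$.

**Robustness to Corruption and Delay.** The regression weights and pair selection in Theorem 5.5 come from He et al. (2022) and Di et al. (2025). Howson et al. (2023) prove additive delay penalties for generalized linear bandits. Schlisselberg et al. (2026) prove dimension-free delay penalties for stochastic linear bandits.

**Post-serving Contexts and Debiasing.** Wang et al. (2023a) and Oh (2026) both estimate $\phi_*$ and pay for $d_y$. Siththaranjan et al. (2024) show that preference learning with hidden context need not recover expected utility, and Theorem 5.6(i) is an instance of this.

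Our pseudo-outcome is the classical one-step correction used in debiased machine learning (Chernozhukov et al., 2018). Zhang et al. (2025) apply it to offline inference on BTL scores. We use it to control the law of an entire adaptive interaction. This is closer to asymptotic equivalence of experiments (Grama and Nussbaum, 1998) and to Bernoulli factories (Keane and O'Brien, 1994), although we have only one flip of each coin.

**Online Forecasting.** Lemma 5.1 combines defensive forecasting (Vovk et al., 2005) with the expert covers of Ben-David et al. (2009) and Rakhlin et al. (2015). Ben-David et al. (2009) and Wu et al. (2023) give related mistake bounds under label noise. Our change of measure follows the proof of advanced composition in differential privacy (Dwork et al., 2010).

## 3. Problem Formulation

**Basic Setup with Post-serving Contexts.** Let $T\ge3$. In round $t\in[T]$ the environment presents contexts $x_{t,1},\dots,x_{t,K}$, and the learner selects arms $(a_t,b_t)$. Serving them produces a pair of complete feature vectors $w_t=(z_t,z_t')\in\mathcal Z^2$.

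The utility $u_*$ is an unknown member of a known class $\mathcal U$ of maps $\mathcal Z\to[-M/2,M/2]$. Given the history and $w_t$, the outcome is
$$l_t\sim\mathrm{Ber}(g(v_t)),\qquad v_t=u_*(z_t)-u_*(z_t'),$$
where the link $g$ is known. We call $(w_t,l_t)$ the *record* of round $t$.

By *linear utilities* we mean that $\mathcal Z$ is the ball of radius $1/2$ in a separable Hilbert space and $u_*(z)=\langle\Theta_*,z\rangle$ with $\|\Theta_*\|\le M$. These are the norm bounds of Oh (2026), where $z=(x,y)$ and $\mathbb E[y\mid x]=\phi_*(x)$.

**Feedback Delay.** The environment chooses an integer $\tau_t\ge0$, and the record arrives at the end of round $t+\tau_t$. Ties are ordered by $t$. Contexts, delays and features may depend on the whole history, but not on pending records. Formally, a record is drawn when it arrives. If post-serving contexts are shown earlier, our algorithms ignore them until the outcome arrives.

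**Feedback Corruption.** After seeing an arriving record, an adversary may replace it by any element of $\mathcal Z^2\times\{0,1\}$. It may do so at most $\mathcal C$ times.

**Regret Definition.** For regret statements we assume that, given the history before $w_t$ is drawn,
$$\mathbb E[v_t\mid\text{history}]=f_*(x_{t,a_t})-f_*(x_{t,b_t}).\tag{1}$$
Here $f_*$ is an unknown member of a class $\mathcal F$ of functions with values in $[-M/2,M/2]$. In Oh (2026), $f_*(x)=\langle\Theta_*,(x,\phi_*(x))\rangle$. The regret is
$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_kf_*(x_{t,k})-\tfrac12\big(f_*(x_{t,a_t})+f_*(x_{t,b_t})\big).$$

Our benchmark is the problem $\mathrm{Lin}(\rho,\mathcal C)$. It has the same protocol, but no post-serving contexts. Its record is a single bit with mean $\frac12+\rho(f_*(x_{t,a_t})-f_*(x_{t,b_t}))$.

## 4. PSLC

From now on, a subscript $n$ refers to the $n$-th record to arrive. Records still pending after round $T$ are delivered afterwards, which affects no action.

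**Assumption 4.1.** The link $g:[-M,M]\to[0,1]$ is twice continuously differentiable, with $0<\kappa\le\dot g\le1$ and $|\ddot g|\le L\dot g$ for some $L\ge1$.

The BTL link $g(v)=1/(1+e^{-v})$ has $L=1$. Oh (2026) assumes only one derivative. Theorem 5.6(iii) shows that our results need the second.

An *expert* is a rule that maps each sequence $w_1,\dots,w_n$ to a prediction $E_n\in[-M,M]$.

**Assumption 4.2 (Sequential Cover).** For each $\alpha>0$ there is a set of $N(\alpha)<\infty$ experts with the following property. For every $u\in\mathcal U$ and every $w_1,\dots,w_T$, some expert in the set satisfies $|E_n-u(z_n)+u(z_n')|\le\alpha$ for all $n$.

**Remark 4.3.** Any sup-norm $\alpha/2$-cover of $\mathcal U$ gives such a set. For linear utilities, $\log N(\alpha)\le M^2\alpha^{-2}\log(2T+1)$ in every dimension (Appendix A).

Let $h=g^{-1}$ on $I=[g(-M),g(M)]$. Given a forecast $q\in I$ of the win probability, define the pseudo-outcome
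$$\Psi(q,o)=h(q)+h'(q)(o-q).$$
For $p,q\in I$ and $o\in[0,1]$, Appendix A shows that
$$|\Psi(q,o)|\le\frac2\kappa,\qquad|\Psi(q,p)-h(p)|\le\frac L\kappa(p-q)\big(h(p)-h(q)\big)\le\frac L{\kappa^2}(p-q)^2.\tag{2}$$

To produce forecasts, we let experts bet against them. For $j\in[J]$, put $\alpha_j=2^{-j}$ and take a cover at accuracy $\alpha_j/4$, of size $N_j=N(\alpha_j/4)$. Against a forecast $q$, an expert $E$ of level $j$ stakes
$$s_{E,n}(q)=\frac{\alpha_j}8\,\psi\Big(\frac{g(E_n)-q}{\alpha_j}\Big),\qquad\psi(x)=\operatorname{sign}(x)\min\{1,(4|x|-2)_+\}.$$

> **Algorithm 1: PSLC**
>
> **Input:** base algorithm $\mathcal A$, number of levels $J$, slope $\rho\le\kappa/8$.
>
> Give each expert of level $j$ the wealth $W_E=1/(JN_j)$. Let $\mathcal A$ choose all arms. When the $n$-th, possibly corrupted, record $(\widetilde w_n,o_n)$ arrives:
>
> 1. **Forecast.** Evaluate all experts on $\widetilde w_1,\dots,\widetilde w_n$. Let $\widetilde q_n$ be the smallest $q\in I$ with $\sum_EW_E\,s_{E,n}(q)=0$.
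> 2. **Convert.** Draw $U_n$ uniformly from $[0,1]$ and set $\widehat o_n=\mathbb 1\{U_n\le\frac12+\rho\Psi(\widetilde q_n,o_n)\}$. Pass $(\widetilde w_n,\widehat o_n)$ to $\mathcal A$.
> 3. **Update.** Multiply each $W_E$ by $1+s_{E,n}(\widetilde q_n)(o_n-\widetilde q_n)$.

The sum in step 1 is continuous in $q$, nonnegative at the left end of $I$ and nonpositive at the right end. A zero therefore exists. PSLC uses no knowledge of $\mathcal C$, the delays, $\mathcal F$ or $\phi_*$.

## 5. Regret Analysis

By (2), a forecast error $e$ biases the output bit by $O(\rho e^2)$. A bias is detectable at a rate given by its square. The quantity to control is therefore the sum of *fourth* powers of the forecast errors. For linear utilities without corruption, this sum can be made polylogarithmic in any dimension.

Let $p_n=g(v_n)$. Let $q_n$ be the forecast that PSLC would make if the $n$-th record arrived intact. Fix $\delta\in(0,1/e]$ and put
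$$\ell=\log\frac1\delta,\qquad H_j=\log\frac{JN_j}\delta,\qquad\Gamma=T\alpha_J^4+\sum_{j=1}^J\alpha_j^2H_j.$$

**Lemma 5.1 (Forecast Error Bound).** Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, for all $j\in[J]$,
$$\#\{n:|p_n-q_n|>\alpha_j\}\le\frac{22H_j}{\alpha_j^2}+\frac{8\mathcal C}{\alpha_j}.$$

**Theorem 5.2 (Link Conversion).** Let Assumptions 4.1 and 4.2 hold, let $\varepsilon\in(0,1]$, and set
$$\rho=\frac{\varepsilon\kappa^2}{128L\sqrt{\Gamma\ell}}.$$
Run any algorithm $\mathcal A$ through PSLC in any environment with link $g$ and corruption budget $\mathcal C$. Call the resulting law $P$. Then there is an environment with

- the linear link $v\mapsto\frac12+\rho v$,
- the same $u_*$ and the same rules for drawing contexts, delays and features, applied to a history that it maintains internally, and
- corruption budget $\mathcal C'=2\mathcal C+\ell$, or $\mathcal C'=0$ if $\mathcal C=0$,

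such that the law $P'$ of $\mathcal A$ run directly in it satisfies
$$P(A)\le e^\varepsilon P'(A)+3\delta.\tag{3}$$
Here $A$ is any event determined by the contexts, delays and features and by the inputs and outputs of $\mathcal A$.

For linear utilities and $J=\lceil\frac14\log_2T\rceil$, we have $\Gamma=O((1+M^2)\log^2T+\ell)$ in every dimension.

*Proof Sketch.*

**Step 1: Splitting the Errors.** At each level $j$, call the first $O(H_j/\alpha_j^2)$ errors ordinary and the rest excess.

**Step 2: Excess Errors Become Corruptions.** By Lemma 5.1, their squares sum to $O(\mathcal C)$. They therefore alter only $O(\mathcal C+\ell)$ output bits.

**Step 3: Ordinary Errors Are Undetectable.** Their fourth powers sum to $O(\Gamma)$. Removing their bias therefore has a likelihood ratio of at most $e^\varepsilon$ with high probability. ∎

Now fix any restriction on the drawing of contexts and delays, such as i.i.d. contexts, a delay law or a delay budget. Under it, let $\mathfrak R^{\rm post}(\mathcal C)$ be the minimax expected regret over instances with linear utilities and $f_*\in\mathcal F$. Let $\mathfrak R^{\rm lin}(\rho,\mathcal C)$ be the minimax expected regret of $\mathrm{Lin}(\rho,\mathcal C)$.

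**Corollary 5.3 (Minimax Equivalence).** Under Assumption 4.1, for every class $\mathcal F$ and every feature dimension,
$$\mathfrak R^{\rm lin}\big(\tfrac1{2M},\mathcal C\big)\ \le\ \mathfrak R^{\rm post}(\mathcal C)\ \le\ 2\,\mathfrak R^{\rm lin}(\rho,\mathcal C')+3M.$$
Here $1/\rho=O(L(1+M)\kappa^{-2}\log^{3/2}T)$, and $\mathcal C'$ is as in Theorem 5.2 with $\ell=\log T$.

In particular, for fixed $M,\kappa,L$ and without delay or corruption, the following expected regrets are attainable:

- $O(\sqrt{KT\log|\mathcal F|}\,\log^{3/2}T+1)$ for finite $\mathcal F$;
- $O(\min\{\sqrt{KT}\log^{3/2}T,\ \sum_{k:\Delta_k>0}\log^4T/\Delta_k\})$ for $K$ fixed arms with a unique best arm.

Thus, in the worst case over post-serving contexts, the difficulty is governed by the scalar class $\mathcal F$. No learnability assumption on $\phi_*$ is needed.

Algorithm 1 enumerates a cover. The next two results avoid this.

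**Theorem 5.4 (Efficient Link Conversion).** Consider linear utilities, the BTL link and $\mathcal C=0$. Suppose that the rules for contexts, delays and features depend on the past only through earlier contexts, actions, delays and features. Then a converter using $O(T^2)$ inner products and $O(T^2\log T)$ further operations satisfies (3), with $7\delta$ in place of $3\delta$, at a slope with
$$1/\rho=O\big(\varepsilon^{-1}e^{5M}\log^{3/2}(T/\delta)\big).$$

**Theorem 5.5 (Regret Upper Bound).** Consider linear utilities and Assumption 4.1. Suppose that $f_*(x)=\langle\vartheta_*,x\rangle$, where $x\in\mathbb R^{d_x}$, $\|x\|\le\frac12$ and $\|\vartheta_*\|\le S$. This form holds whenever $\phi_*$ is linear. A polynomial-time algorithm that knows $\mathcal C$ and $S$, but nothing about the delays, satisfies
$$R_T=\widetilde O\Big(\frac{1+LM}\kappa\,d_x\big(\sqrt T+\mathcal C\big)+M\mathcal D\Big)$$
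with probability at least $1-3\delta$. Here $\mathcal D=\sqrt{d_x\Lambda}$ if $\sum_t\tau_t\le\Lambda$, and $\mathcal D=d_x\mu_\tau$ for i.i.d. delays with mean $\mu_\tau$. The hidden factors are polylogarithmic in $T$, $S$ and $1/\delta$.

The conditions behind these results cannot be dropped.

**Theorem 5.6 (Minimax Lower Bounds).** Consider two fixed arms with i.i.d. features and no delay or corruption. For large $T$, every algorithm has the following worst-case expected regret.

(i) If the features are hidden, the regret is $\Omega(T)$, even for the BTL link and linear utilities in dimension one.

(ii) For each $\nu>2$ there is a class with $M=4$ and $\log N(\alpha)=O(\alpha^{-\nu})$ for which the regret under the BTL link is $\Omega(T^{\nu/(\nu+2)})$.

(iii) For each $s\in(1,2)$ there is a link with $\frac15\le\dot g\le\frac13$ and $(s-1)$-Hölder derivative for which the regret is $\Omega(T^{1-s/4}/\log^sT)$. This holds for linear utilities with $M=1$ in dimension $\lceil\sqrt T\rceil$.

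The class in (ii) and the link in (iii) depend on $T$. The implied constants and the Hölder constant do not.

**Remark 5.7 (Order-wise Optimality).** Suppose that $\log N(\alpha)=\widetilde O(\alpha^{-\nu})$, and choose $\alpha_J\asymp T^{-1/(\nu+2)}$. Then $\Gamma=\widetilde O(1+T^{(\nu-2)/(\nu+2)})$. The proof of Corollary 5.3 gives two-armed regret
$$\widetilde O(\sqrt{T\Gamma})=\widetilde O\big(T^{\max\{1/2,\ \nu/(\nu+2)\}}\big).$$
This matches part (ii) and the classical $\Omega(\sqrt T)$ bound. Hence the slope in Theorem 5.2 is optimal up to logarithms, in the worst case over classes, for every $\nu$.

In Theorem 5.5, the term $d_x(\sqrt T+\mathcal C)/\kappa$ matches the lower bound of Di et al. (2025), which uses large arm sets and no post-serving contexts.

## 6. Conclusion and Discussion

Observed post-serving contexts allow a smooth link to be exchanged for a linear one. For linear utilities the exchange has polylogarithmic cost, whatever the dimension, and it tolerates delay and corruption. Theorem 5.2 does not use (1), so it also applies when arms are policies and features are whole trajectories.

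**Limitations.** The link must be known, and the environment may not inspect pending records. Algorithm 1 is not efficient, and Theorems 5.4 and 5.5 cover only part of its scope. We do not claim that the powers of $\kappa$ and $\log T$ in $\rho$ are optimal, or that the delay terms in Theorem 5.5 are. We report no experiments.

## Impact Statement

This work is theoretical. Ranking by expected utility and ranking by win rate can disagree, and our methods target the former. Their guarantees depend on the preference model being correct.

# Supplementary Material

Let $\mathcal G_n$ be the $\sigma$-field of everything up to and including the true pair $w_n$, before $l_n$ is drawn. The quantities
$$e_n=p_n-q_n,\qquad b_n=\Psi(q_n,p_n)-v_n$$
are $\mathcal G_n$-measurable. Since $\Psi$ is affine in its second argument, $\mathbb E[\Psi(q_n,l_n)\mid\mathcal G_n]=v_n+b_n$. For linear utilities, write $\Delta z_n=z_n-z_n'$, so that $\|\Delta z_n\|\le1$.

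## A. Proof of Lemma 5.1

We first verify the two facts used in Section 4.

**Proof of (2).** Since $g$ takes values in $[0,1]$, we have $2M\kappa\le1$. Hence $|\Psi|\le M+1/\kappa\le2/\kappa$. With $v=h(p)$ and $\hat v=h(q)$, Taylor's formula gives
$$\Psi(q,p)-v=\frac1{\dot g(\hat v)}\int_{\hat v}^v(v-r)\,\ddot g(r)\,dr.$$
As $|\ddot g|\le L\dot g$, the integral is at most $L|v-\hat v||p-q|$ in absolute value. Finally, $|v-\hat v|\le|p-q|/\kappa$. ∎

**Proof of Remark 4.3.** Index experts by lists of at most $M^2/\alpha^2$ pairs $(n,\sigma)\in[T]\times\{\pm1\}$, with repetitions allowed. There are at most $(2T+1)^{M^2/\alpha^2}$ such lists. An expert starts at $\Theta=0$. At step $n$ it adds $\sigma\alpha\Delta z_n$ for each listed pair $(n,\sigma)$, and then predicts $\langle\Theta,\Delta z_n\rangle$ clipped to $[-M,M]$.

Given $\Theta_*$ and a sequence, build a list as follows. While $|\langle\Theta_*-\Theta,\Delta z_n\rangle|>\alpha$, update with the sign of this error. Each update lowers $\|\Theta-\Theta_*\|^2$ by at least $2\alpha^2-\alpha^2$. So the list has an admissible length, and its expert is $\alpha$-accurate. ∎

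### Step 1: Wealth Is Conserved

The choice of $\widetilde q_n$ keeps $\sum_EW_E=1$, and all wealths stay positive. Fix an expert $E$ of level $j$, and let $\widetilde X_n$ be the increment of $\log W_E$ at step $n$. Then $\sum_n\widetilde X_n\le\log(JN_j)\le H_j$.

### Step 2: Concentration

Let $s_n$ be the stake that $E$ would place if the $n$-th record arrived intact. It is $\mathcal G_n$-measurable, and $|s_n|\le\lambda:=\alpha_j/8$. Put
$$X_n=\log\big(1+s_n(l_n-q_n)\big),\qquad D_n=s_ne_n-2s_n^2.$$
The inequality $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$ gives
$$\mathbb E[e^{-X_n}\mid\mathcal G_n]\le1-D_n\le e^{-D_n}.$$
Thus $\mathbb E\exp\sum_n(D_n-X_n)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every expert of every level $j$ satisfies $\sum_n(D_n-X_n)\le H_j$.

At an intact step, $X_n=\widetilde X_n$. At a corrupted step, $X_n-\widetilde X_n\le3\lambda$ and $D_n\ge-2\lambda$. Together with Step 1, this gives
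$$\sum_{n\text{ intact}}D_n\le2H_j+5\lambda\mathcal C.\tag{A.1}$$

### Step 3: Final Error Bound

Choose a level-$j$ expert that is $\alpha_j/4$-accurate for $u_*$ on the delivered sequence. This choice is allowed because (A.1) holds for all experts at once. Since $\dot g\le1$, every intact step has $|g(E_n)-p_n|\le\alpha_j/4$. At such a step:

- If $s_n\ne0$, then $|g(E_n)-q_n|>\alpha_j/2$. So $e_n$ has the sign of $s_n$, and $|e_n|\ge\alpha_j/4\ge2|s_n|$. Hence $D_n\ge0$, as it also is when $s_n=0$.
- If $|e_n|>\alpha_j$, then $|g(E_n)-q_n|\ge3\alpha_j/4$. So $|s_n|=\lambda$ and $D_n\ge3\alpha_j^2/32$.

The number of steps with $|e_n|>\alpha_j$ is therefore at most
$$\frac{32}{3\alpha_j^2}\Big(2H_j+\frac{5\alpha_j\mathcal C}8\Big)+\mathcal C\le\frac{22H_j}{\alpha_j^2}+\frac{8\mathcal C}{\alpha_j}.\qquad∎$$

## B. Proof of Theorem 5.2 and Corollary 5.3

**Lemma B.1 (Change of Measure).** Let $P$ and $Q$ be laws of a sequential process whose transition kernels agree, except at $T$ bits $Y_1,\dots,Y_T$. Given the past, $Y_n$ has mean $\pi_n\in[\frac14,\frac34]$ under $Q$ and mean $\pi_n+\beta_n$ under $P$. Suppose that $\sum_n\beta_n^2\le\Sigma:=\varepsilon^2/(36\ell)$ on every path. Then $P(A)\le e^\varepsilon Q(A)+\delta$ for every event $A$.

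*Proof.* We have $dP/dQ=\prod_n(1+Z_n)\le\exp\sum_nZ_n$, where
$$Z_n=\frac{\beta_n(Y_n-\pi_n)}{\pi_n(1-\pi_n)}.$$
Under $P$ and given the past, $Z_n$ has mean at most $\frac{16}3\beta_n^2$ and lies in an interval of length at most $\frac{16}3|\beta_n|$. By Hoeffding's lemma and the Chernoff method, with $P$-probability at least $1-\delta$,
$$\sum_nZ_n\le\tfrac{16}3\big(\Sigma+\sqrt{\Sigma\ell/2}\big)\le\varepsilon.$$
Split $A$ according to whether this inequality holds. ∎

Since $\Gamma\ge\frac14$ and $\ell\ge1$, the slope in Theorem 5.2 satisfies $\rho L/\kappa^2\le1/64$. In particular, $\rho\le\kappa/8$.

### Step 1: Splitting the Errors

Say that step $n$ has level $j\in[J]$ if $\alpha_j<|e_n|\le2\alpha_j$. Call it *excess* if at least $\lceil22H_j/\alpha_j^2\rceil$ earlier steps have the same level. Steps with $|e_n|\le\alpha_J$ are never excess.

Let $\iota_n$ indicate that step $n$ is excess. It is $\mathcal G_n$-measurable. On every path,
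$$\sum_n(1-\iota_n)e_n^4\le T\alpha_J^4+\sum_j\frac{23H_j}{\alpha_j^2}\cdot16\alpha_j^4\le400\,\Gamma.\tag{B.1}$$
On the event of Lemma 5.1,
$$\sum_n\iota_ne_n^2\le\sum_j\frac{8\mathcal C}{\alpha_j}\cdot4\alpha_j^2\le32\,\mathcal C.\tag{B.2}$$

### Step 2: Excess Errors Become Corruptions

The adversary acts on the $n$-th record without seeing $U_n$, so we may regard $U_n$ as drawn together with $l_n$. Define the reference bit
$$Y_n=\mathbb 1\big\{U_n\le\tfrac12+\rho\big(\Psi(q_n,l_n)-\iota_nb_n\big)\big\}.$$
Both $\Psi(q_n,l_n)$ and $\Psi(q_n,l_n)-b_n=v_n+h'(q_n)(l_n-p_n)$ are at most $2/\kappa$ in absolute value. The threshold therefore lies in $[\frac14,\frac34]$, and
$$P(Y_n=1\mid\mathcal G_n)=\pi_n+\beta_n,\qquad\pi_n=\tfrac12+\rho v_n,\qquad\beta_n=\rho(1-\iota_n)b_n.$$

Call step $n$ *altered* if $(\widetilde w_n,\widehat o_n)\ne(w_n,Y_n)$. An intact step is altered only if $U_n$ lies between the threshold above and $\frac12+\rho\Psi(q_n,l_n)$. This event has conditional probability $\rho\iota_n|b_n|$. Let $m$ count the steps at which it occurs. Then
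$$\mathbb E\exp\Big(m-(e-1)\sum_n\rho\iota_n|b_n|\Big)\le1.$$
On the event of Lemma 5.1, (2) and (B.2) give $\sum_n\rho\iota_n|b_n|\le\mathcal C/2$. So, with probability at least $1-2\delta$, we have $m\le\mathcal C+\ell$, and $m=0$ if $\mathcal C=0$.

Let $G$ be the event that at most $\mathcal C'$ steps are altered. We have shown that $P(G)\ge1-2\delta$.

### Step 3: Ordinary Errors Are Undetectable

Define $Q$ by changing one kernel at each step. Given $\mathcal G_n$, draw $Y_n\sim\mathrm{Ber}(\pi_n)$. Then draw $(l_n,U_n)$ from its $P$-conditional law given $(\mathcal G_n,Y_n)$. All other kernels are unchanged.

By (2) and (B.1),
$$\sum_n\beta_n^2\le\frac{400\rho^2L^2\Gamma}{\kappa^4}\le\frac{\varepsilon^2}{36\ell}.$$
Lemma B.1 now gives
$$P(A)\le P(A\cap G)+2\delta\le e^\varepsilon Q(A\cap G)+3\delta.$$

The law $Q$ describes $\mathcal A$ running directly in an environment with the linear link. That environment's true record is $(w_n,Y_n)$. After seeing it, the environment privately draws $(l_n,U_n)$, runs the original adversary and PSLC, and delivers $(\widetilde w_n,\widehat o_n)$. It draws contexts, delays and features by the original rules. Its corruptions are exactly the altered steps.

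Modify this environment so that it delivers the true record whenever an alteration would exceed the budget $\mathcal C'$. The resulting law $P'$ can be coupled to agree with $Q$ on $G$. Hence $Q(A\cap G)\le P'(A)$, which proves (3).

For linear utilities, Remark 4.3 gives $\alpha_j^2\log N_j\le16M^2\log(2T+1)$. The stated $J$ gives $T\alpha_J^4\le1$. Summing over $j$ proves the bound on $\Gamma$. ∎

### Proof of Corollary 5.3

*Upper bound.* Take $\varepsilon=\log2$ and $\delta=1/T$. Let $\mathcal A$ be an algorithm for $\mathrm{Lin}(\rho,\mathcal C')$, which ignores the features.

By (1), under $P'$ the bit $Y_n$ has the mean required in $\mathrm{Lin}(\rho,\mathcal C')$, given the history before $w_n$. We may equivalently draw $Y_n$ first and then draw $w_n$ privately from its conditional law. So $\mathcal A$ faces an instance of $\mathrm{Lin}(\rho,\mathcal C')$. Integrating (3) over the events $\{R_T>r\}$, for $0\le r\le MT$, gives $\mathbb E_PR_T\le2\,\mathbb E_{P'}R_T+3M$.

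*Lower bound.* Fix a unit vector $\mathbf e$ and let $\Theta_*=M\mathbf e$. Given a bit $Y$ from $\mathrm{Lin}(\frac1{2M},\mathcal C)$, form $z=-z'=(Y-\frac12)\mathbf e$ and draw an outcome from $\mathrm{Ber}(g(M(2Y-1)))$. These records satisfy (1), and a flipped bit yields one replaced record. Hence any post-serving algorithm solves $\mathrm{Lin}(\frac1{2M},\mathcal C)$ with the same regret.

*Examples.* Use the sparring scheme of Ailon et al. (2014). Two copies of a bandit algorithm choose $a_t$ and $b_t$, and receive the rewards $Y$ and $1-Y$. Their pseudo-regrets sum to $2\rho\,\mathbb ER_T$.

EXP4 over the greedy policies of $\mathcal F$ has pseudo-regret $O(\sqrt{KT\log|\mathcal F|})$ (Auer et al., 2002). Tsallis-INF has pseudo-regret $O(\sqrt{KT})$. When the reward gaps are constants $\rho\Delta_k$ and the best arm is unique, it also has pseudo-regret $O(\sum_{k:\Delta_k>0}\log T/(\rho\Delta_k))$ (Zimmert and Seldin, 2021). Dividing by $\rho$ gives the stated bounds. ∎

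## C. Proof of Theorem 5.4

We use half of the records for training and hide their outcomes from $\mathcal A$. Under an exactly linear link, the features would be independent of the training noise. We bound the forecast error in that ideal process and then transfer the bound. The forecaster uses a kernel lifting in the spirit of Shalev-Shwartz et al. (2011), and a variant of the method of Lepski (1990).

### Step 1: The Converter

Set
$$B=e^M,\quad J=\lceil\tfrac14\log_2T\rceil,\quad\ell'=\log\frac{2TJ}\delta,\quad\Gamma'=2^{19}B^6J\ell',\quad\rho=\frac{\varepsilon\kappa^2}{12\sqrt{\Gamma'\ell}}.$$
Here $\kappa=\dot g(M)\ge1/(4B)$, so $\rho$ has the stated order. Also $2\rho\le\kappa/8$.

On the unit ball, consider the kernel $k(x,x')=\exp(M\langle x,x'\rangle-M)$. In its reproducing kernel Hilbert space, $k_n=k(\Delta z_n,\cdot)$ has norm at most $1$. The odds function $F_*=e^{\langle\Theta_*,\cdot\rangle}=B\,k(\Theta_*/M,\cdot)$ has norm at most $B$. Moreover,
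$$p_n=(1-p_n)\langle F_*,k_n\rangle,\qquad1-p_n\ge\frac1{2B}.$$

For each $j\in[J]$, keep an iterate $F^j_n$ with $F^j_1=0$ and step size $\eta_j=\alpha_j^2/(16B^3\ell')$. At step $n$, do the following.

1. Start from the number $\langle F_n^J,k_n\rangle$. For $j=J,\dots,1$, project it onto the interval with center $\langle F_n^j,k_n\rangle$ and radius $2\alpha_j$. Project the result onto $[1/B,B]$ to get $\widehat F$, and set $q_n=\widehat F/(1+\widehat F)$.
2. Toss a fair coin $\chi_n\in\{0,1\}$. If $\chi_n=0$, output a bit with mean $\frac12+2\rho\Psi(q_n,l_n)$. If $\chi_n=1$, output a fresh fair bit.
3. Set $F^j_{n+1}=F^j_n+\eta_j\chi_n\big(l_n-(1-l_n)\langle F^j_n,k_n\rangle\big)k_n$.

Storing each iterate by its coefficients gives the stated running time.

Outcomes with $\chi_n=0$ are never used again, so we integrate them out. The output at such a step then has mean $\frac12+2\rho(v_n+b_n)$. Let $Q$ be the law in which this mean is replaced by $\frac12+2\rho v_n$. Averaging over $\chi_n$ shows that, under $Q$, the algorithm $\mathcal A$ faces exactly the link $\frac12+\rho v$.

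Under $Q$, training outcomes affect only the forecasts, and the forecasts affect nothing else. So, conditionally on the entire sequence $(w_n,\chi_n)_{n\le T}$, the training outcomes are independent with means $p_n$.

### Step 2: Forecast Error under $Q$

Fix $j$ and drop it from the notation. The update can be written as
$$F_{n+1}-F_*=A_n(F_n-F_*)+\eta\chi_n\zeta_nk_n,$$
where
$$A_n=\mathrm{Id}-\eta\chi_n(1-p_n)\,k_n\otimes k_n,\qquad\zeta_n=(l_n-p_n)\big(1+\langle F_n,k_n\rangle\big).$$
Unrolling gives $\langle F_n-F_*,k_n\rangle=G_n+\sum_{i<n}c_{i,n}\zeta_i$, with
$$G_n=-\langle k_n,A_{n-1}\cdots A_1F_*\rangle,\qquad c_{i,n}=\eta\chi_i\langle k_i,A_{i+1}\cdots A_{n-1}k_n\rangle.$$
For every $\varphi$, we have $\|A_i\varphi\|^2\le\|\varphi\|^2-\frac{\eta\chi_i}{2B}\langle k_i,\varphi\rangle^2$. Telescoping forwards from $F_*$ and backwards from $k_n$ gives
$$|G_n|\le B,\qquad\sum_n\chi_nG_n^2\le\frac{2B^3}\eta,\qquad\sum_{i<n}c_{i,n}^2\le2B\eta.$$

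*Noise.* Condition on $(w_n,\chi_n)_{n\le T}$, which fixes every $c_{i,n}$. The truncated variables $\zeta_i\mathbb 1\{|\langle F_i,k_i\rangle|\le3B\}$ are martingale differences with range at most $4B$. By Azuma–Hoeffding, their sum with weights $c_{i,n}$ exceeds $\alpha_j$ in absolute value with probability at most $2e^{-\ell'}$.

With probability at least $1-\delta$, this happens for no $n$ and no $j$. Induction on $n$ then gives $|\langle F_n,k_n\rangle|\le2B+1\le3B$, so no truncation occurs. Hence $|\langle F_n^j-F_*,k_n\rangle|\le|G_n^j|+\alpha_j$ for all $n$ and $j$.

*Bias.* Let $I_n=\mathbb 1\{|G_n|>\alpha_j\}$. Then $\sum_n\chi_nI_n\le32B^6\ell'\alpha_j^{-4}$. The indicator $I_n$ is determined before $\chi_n$ is tossed, and $e^{1/3}(1+e^{-1})/2\le1$. Therefore $\mathbb E\exp\sum_nI_n(\frac13-\chi_n)\le1$. With probability at least $1-\delta$, it follows that $\sum_nI_n\le99B^6\ell'\alpha_j^{-4}$ for all $j$.

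*Combination.* Suppose that $|G_n^i|\le\alpha_i$ for all $i\le j$. Then the intervals of levels $i\le j$ all contain the true odds. The error after projection $j$ is at most $4\alpha_j$, and later projections cannot increase it. Since $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, we get $|e_n|\le4\alpha_j$.

So at most $106B^6\ell'\alpha_j^{-4}$ steps have $|e_n|>4\alpha_j$. With $Q$-probability at least $1-2\delta$,
$$\sum_ne_n^4\le T(4\alpha_J)^4+\sum_j(8\alpha_j)^4\cdot106B^6\ell'\alpha_j^{-4}\le\Gamma'.$$

### Step 3: Transfer to the Real Process

Let $G=\{\sum_ne_n^4\le\Gamma'\}$. Let $P^\circ$ draw the $n$-th output as $P$ does if $\sum_{i\le n}e_i^4\le\Gamma'$, and as $Q$ does otherwise. Then $P$ and $P^\circ$ agree on subsets of $G$, so they also give $G^c$ the same mass.

Lemma B.1 applies to $P^\circ$ and $Q$, because $4\rho^2\Gamma'/\kappa^4=\varepsilon^2/(36\ell)$. Therefore
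$$P(A)\le P^\circ(A\cup G^c)\le e^\varepsilon\big(Q(A)+2\delta\big)+\delta\le e^\varepsilon Q(A)+7\delta.\qquad∎$$

## D. Proof of Theorem 5.5

Weighted ridge regression tolerates a total bias of order $\sqrt T$ at no cost. So here it suffices to forecast by gradient descent and to use the pseudo-outcomes directly.

### Step 1: Total Bias

Start from $\Theta_1=0$. Let $\Delta\widetilde z_n$ be the delivered feature difference, and let $\Pi$ be the projection onto the ball of radius $M$. Set
$$\widetilde q_n=g(\langle\Theta_n,\Delta\widetilde z_n\rangle),\qquad\Theta_{n+1}=\Pi\Big(\Theta_n+\tfrac M{\sqrt T}(o_n-\widetilde q_n)\Delta\widetilde z_n\Big).$$
Expanding $\|\Theta_{n+1}-\Theta_*\|^2$ and telescoping gives
$$\sum_n(o_n-\widetilde q_n)\langle\Theta_*-\Theta_n,\Delta\widetilde z_n\rangle\le M\sqrt T.$$

Replace each term by its intact version $(l_n-q_n)(v_n-h(q_n))$. This changes the sum by at most $4M\mathcal C$. Next replace $l_n$ by $p_n$. By Azuma–Hoeffding, this adds at most $M\sqrt{2T\ell}$ with probability at least $1-\delta$. By (2),
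$$\sum_n|b_n|\le\frac{LM}\kappa\big(3\sqrt{T\ell}+4\mathcal C\big).$$

Let $\xi_n=x_{t,a_t}-x_{t,b_t}$, where $t$ is the round of the $n$-th record. Write
$$\Psi(\widetilde q_n,o_n)=\langle\vartheta_*,\xi_n\rangle+\zeta_n+c_n,\qquad\zeta_n=h'(q_n)(l_n-p_n)+v_n-\langle\vartheta_*,\xi_n\rangle.$$
By (1), $\zeta_n$ has mean zero given the history before $w_n$, which determines $\xi_n$. Also $|\zeta_n|\le1/\kappa+2M\le2/\kappa$.

At intact steps $c_n=b_n$, and at corrupted steps $|c_n-b_n|\le4/\kappa$. Hence
$$\sum_n|c_n|\le\mathcal B:=\frac{4(1+LM)}\kappa\big(\sqrt{T\ell}+\mathcal C\big).$$

### Step 2: Analysis of Instantaneous Regret

Let $V_0=S^{-2}\mathrm{Id}$, $\gamma=d_x\log(1+TS^2)$ and $\bar\alpha=\sqrt{d_x}/(\kappa\mathcal B)$. In arrival order, define
$$\sigma_n=\|\xi_n\|_{V_{n-1}^{-1}},\qquad\omega_n=\min\{1,\bar\alpha/\sigma_n\},\qquad V_n=V_{n-1}+\omega_n\xi_n\xi_n^\top,$$
$$\widehat\vartheta_n=V_n^{-1}\sum_{i\le n}\omega_i\xi_i\Psi(\widetilde q_i,o_i).$$
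Then $\log(\det V_n/\det V_0)\le\gamma$.

Apply Theorem 1 of Abbasi-Yadkori et al. (2011) to the predictable vectors $\sqrt{\omega_i}\,\xi_i$ and the $(2/\kappa)$-sub-Gaussian noise $\sqrt{\omega_i}\,\zeta_i$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{i\le n}\omega_i\xi_i\zeta_i\Big\|_{V_n^{-1}}\le\frac2\kappa\sqrt{\gamma+2\ell}.$$
Since $\omega_i\|\xi_i\|_{V_n^{-1}}\le\bar\alpha$ and $\|V_0\vartheta_*\|_{V_n^{-1}}\le1$, we obtain
$$\|\widehat\vartheta_n-\vartheta_*\|_{V_n}\le\beta:=1+\frac2\kappa\sqrt{\gamma+2\ell}+\bar\alpha\mathcal B=\widetilde O\big(\sqrt{d_x}/\kappa\big).$$

In round $t$, using the current $(\widehat\vartheta,V)$, the algorithm plays a pair that maximizes
$$\mathrm{UCB}(a,b)=\langle\widehat\vartheta,x_{t,a}+x_{t,b}\rangle+\beta\|x_{t,a}-x_{t,b}\|_{V^{-1}}.$$
If $k^*$ is the best arm, the confidence bound gives
$$2r_t\le\mathrm{UCB}(k^*,a_t)+\mathrm{UCB}(k^*,b_t)-2\langle\widehat\vartheta,x_{t,a_t}+x_{t,b_t}\rangle\le2\beta\|x_{t,a_t}-x_{t,b_t}\|_{V^{-1}}.$$

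### Step 3: Cumulative Regret Analysis

Mark round $T$ and every round in which $\lfloor\log(\det V/\det V_0)\rfloor$ changes. There are at most $\gamma+1$ marks. Call round $t$ *stale* if $[t,t+\tau_t]$ contains a mark.

Suppose that round $t$ is not stale and that its record is the $n$-th. Then $V\preceq V_{n-1}$ and $\det V_{n-1}\le e\det V$. Hence $V_{n-1}\preceq eV$ and $r_t\le\sqrt e\,\beta\sigma_n$.

Since $\det V_n=(1+\omega_n\sigma_n^2)\det V_{n-1}$, we have $\sum_n\min\{1,\omega_n\sigma_n^2\}\le2\gamma$. So at most $2\gamma$ records have $\omega_n\sigma_n^2>1$. For these records, and for stale rounds, use $r_t\le M$. For the others, use $\sigma_n\le(\omega_n\sigma_n^2)^{1/2}+\omega_n\sigma_n^2/\bar\alpha$. This gives
$$R_T\le\sqrt e\,\beta\Big(\sqrt{2\gamma T}+\frac{2\gamma}{\bar\alpha}\Big)+2M\gamma+M\cdot\#\{\text{stale rounds}\}.$$
The first two terms are $\widetilde O(d_x\mathcal B)$. It remains to count the stale rounds.

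**Adversarial Delays.** Fix an integer $m\ge1$. At most $\Lambda/m$ rounds have $\tau_t\ge m$, and each mark makes at most $m$ other rounds stale. Optimizing $m$ gives at most $2\sqrt{(\gamma+1)\Lambda}+\gamma+1$ stale rounds.

**Stochastic Delays.** For fixed $t'$, the number of $t\le t'$ with $t+\tau_t\ge t'$ is a sum of independent indicators with mean at most $\mu_\tau+1$. By a Chernoff bound, with probability at least $1-\delta$ it is at most $2(\mu_\tau+1)+\log(T/\delta)$ for all $t'$. Multiplying by $\gamma+1$ completes the proof. ∎

## E. Proof of Theorem 5.6

In all three constructions, arm 1 has a fixed feature of utility $0$, and arm 2 has i.i.d. features. In a self-duel both sides receive the same feature. All the links satisfy $g(-v)=1-g(v)$. A learner can therefore simulate the whole interaction from $T$ i.i.d. records of the duel of arm 2 against arm 1, which we call the *sample*.

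**Lemma E.1.** Suppose that under two priors the mean utility of arm 2 is, respectively, at least $\Delta$ and at most $-\Delta$, each with probability at least $7/8$. Suppose also that the two laws of the observed sample have total variation distance at most $1/4$. Then some instance has expected regret at least $\Delta T/4$.

*Proof.* Let $X\in[0,1]$ be the fraction of the $2T$ selections given to arm 2. The two Bayes regrets sum to at least
$$\Delta T\big(\mathbb E_+[1-X]+\mathbb E_-[X]-\tfrac14\big)\ge\Delta T/2.\qquad∎$$

### Part (i): Hidden Features

Let $\Theta_*=\pm M$. Arm 2 has feature $\frac12$ with probability $\pi$, and feature $-\frac14$ otherwise. Choose $\pi$ so that
$$\pi\big(g(M/2)-\tfrac12\big)=(1-\pi)\big(g(M/4)-\tfrac12\big).$$
Under both signs, all outcomes are fair coins. Strict concavity of $g$ on $(0,\infty)$ gives $\pi>\frac13$. The mean utility is $\pm M(3\pi-1)/4\ne0$, and Lemma E.1 applies.

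### Part (ii): Large Utility Classes

We use a random code, as in the soft-covering lemma of Wyner (1975). Let $\eta=\frac18T^{-1/(\nu+2)}$ and $m=\lceil16e^{3T\eta^2}\rceil$. The feature of arm 2 is uniform over $(\sigma,y)\in\{\pm1\}\times\{\pm1\}^m$. With $h$ the logit, define
$$u_i^\pm(\sigma,y)=\sigma\,h\big(\tfrac34+\eta y_i\mathbb 1\{\sigma=\pm1\}\big)\quad(i\in[m]),\qquad u^0(\sigma,y)=\sigma\,h(\tfrac34).$$
Let $\mathcal U$ consist of the $2m$ functions $u_i^\pm$. They are bounded by $\log7<2$.

*Entropy.* Each $u_i^\pm$ is within $10\eta$ of $u^0$ in sup norm. So one expert suffices for $\alpha\ge20\eta$. For smaller $\alpha$, we have $\log N(\alpha)\le\log(2m)=O(\eta^{-\nu})=O(\alpha^{-\nu})$.

*Gap.* The mean of $u_i^\pm$ is $\pm\Delta$, where
$$\Delta=\tfrac14\big(h(\tfrac34+\eta)+h(\tfrac34-\eta)-2h(\tfrac34)\big).$$
This is $\Omega(\eta^2)$, because $h''$ is bounded below by a positive constant on $[\frac58,\frac78]$.

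*Indistinguishability.* The likelihood ratio of one record under $u_i^+$ against $u^0$ is
$$1+\tfrac{16}3\,\eta\,y_i\,(l-\tfrac34)\,\mathbb 1\{\sigma=1\}.$$
Under $u^0$, the product of the ratios for $i$ and $i'$ has mean $1+\frac83\eta^2\mathbb 1\{i=i'\}$. For uniform $i$, the law of the sample therefore has $\chi^2$-divergence at most $e^{3T\eta^2}/m\le\frac1{16}$ from its law under $u^0$. The total variation distance is at most $\frac18$.

The same holds for $u_i^-$. Lemma E.1 gives regret $\Omega(T\eta^2)=\Omega(T^{\nu/(\nu+2)})$.

### Part (iii): Rough Links

We use moment matching, as in Lepski et al. (1999). Let $d=\lceil\sqrt T\rceil$, let $k$ be the least odd integer with $k\ge\max\{3,\log T\}$, and put $\eta=1/(5k\sqrt d)$. Define $g=h^{-1}$ by
$$h(\tfrac12+x)=4x+\frac{\eta^s}\pi\sin\frac{\pi x}\eta,\qquad|x|\le\tfrac12.$$
Then $3\le h'\le5$, and
$$|h'(p)-h'(q)|\le\eta^{s-1}\min\{2,\pi|p-q|/\eta\}\le\pi|p-q|^{s-1}.$$
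So $g$ is defined on $[-1,1]$ and has the stated properties.

Let $X=(i-k/2)\eta$, where $i\sim\mathrm{Bin}(k,\frac12)$ is conditioned to be even under one prior and odd under the other. The sum $\sum_i(-1)^i\binom kiQ(i)$ vanishes for every polynomial $Q$ of degree below $k$. So the two laws of $X$ have equal moments up to order $k-1$, and both have mean zero. Moreover, $\sin(\pi X/\eta)$ equals $+1$ under one law and $-1$ under the other.

Draw independent copies $X_1,\dots,X_d$ and set $\Theta_{*,m}=2h(\frac12+X_m)$. Then $\|\Theta_*\|\le5k\eta\sqrt d=1$. The feature of arm 2 is half of a uniformly random basis vector. In direction $m$, it wins with probability $\frac12+X_m$.

*Gap.* The mean utility $\frac1d\sum_mh(\frac12+X_m)$ has expectation $\pm\eta^s/\pi$ and standard deviation at most $1/(2d)$. Since $s<2$, we have $d\eta^s\to\infty$. By Chebyshev's inequality, the gap condition of Lemma E.1 holds with $\Delta=\eta^s/4$ for large $T$.

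*Indistinguishability.* Condition on the features, and let $n_m$ count the records in direction $m$. Different directions are independent. Code the outcomes in direction $m$ as signs $\sigma_i$. Their density with respect to the uniform law is $\mathbb E\prod_{i\le n_m}(1+2X\sigma_i)$.

By Parseval's identity and $|2X|\le k\eta$, the two densities have squared $L_2$ distance at most
$$4\sum_{r\ge k}\binom{n_m}r(k\eta)^{2r}.$$
We have $\mathbb E\binom{n_m}r\le(T/d)^r/r!$ and $Tk^2\eta^2/d\le\frac1{25}$. So the expected total variation distance in each direction is at most $5^{-k}$. The total is at most $d\,5^{-k}$, which is below $\frac14$ for large $T$.

Lemma E.1 gives regret $\Omega(T\eta^s)=\Omega(T^{1-s/4}/\log^sT)$. ∎
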